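\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,parskip}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\ppv}{\mathrm{ppv}}
\newcommand{\npv}{\mathrm{npv}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\qed}{\hfill\ensuremath{\square}}
\allowdisplaybreaks

\begin{document}
\centerline{\bf\Large Minimax Predictive Value Regret and the Confusion Matrix}
\noindent\hrulefill
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}\subsection*{Abstract}\end{center}
\begin{quotation}\small\noindent
We show how to learn one randomized scoring function whose positive and negative predictive values nearly match those of every function in a given class, at every positive rate, under any distribution. The regret is governed by the \emph{smallest} entry $m$ of the competitor's confusion matrix. Let $d$ be the VC dimension of the level sets, and let $M$ be the least of the competitor's error rate and the two label frequencies. Apart from confidence terms, the mass of true positives lost after $n$ examples is of order
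\[
\sqrt{\frac{m\,d\log(eM/m)}{n}}+\frac{d\log(e+nM/d)}{n}\;.
\]
For every confusion matrix with odds ratio at least $4$, we prove that this is the minimax rate, logarithms included, unless a constant score already does better. One good predictive value thus speeds up the learning of both. The gain can be polynomial in $n$, and it is unavailable to methods that select a function from the class. The same argument refines the optimal agnostic bound for classification error.
\end{quotation}

\section{Introduction}

A binary classifier is described by the four probabilities in its confusion matrix. Someone who acts on its output cares most about two ratios of them: the \textit{positive predictive value} (ppv), or the chance that a positive prediction is right, and the \textit{negative predictive value} (npv), or the chance that a negative prediction is right. These are often very different. A test designed to rule out a disease may have an npv of $.999$ and a ppv of $.4$. A scoring function $f$ gives one classifier for each positive rate $\alpha$, obtained by flagging the top $\alpha$ fraction of the population, and hence two curves $\ppv(f,\cdot)$ and $\npv(f,\cdot)$.

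Vemuri and Srebro \cite{vs20} showed that the curves of the regression function dominate all others. Since that function is unknown, they proposed searching for a score whose curves are high at all rates, and studied confidence bands that hold uniformly over a class $\F$. Their ppv bands have width of order $\alpha^{-1}\sqrt{d\log(n/d)/n}$. This leaves the learning problem open. Different members of $\F$ are best at different rates, so no single selection serves them all. It is also unclear whether the width of a band is the right measure of how well one can learn.

We address both points. \textit{We construct a single scoring function that competes with all of $\F$ at all rates, and we determine the minimax regret as a function of the competitor's entire confusion matrix.} The regret scales with the square root of the smallest entry. For example, suppose that a competitor flags half of the population, with a ppv of $.4$ and an npv of $1-n^{-1/2}$. Its ppv cannot be estimated to better than order $n^{-1/2}$. Our score nevertheless falls short of that ppv by at most order $n^{-3/4}$, up to a logarithm. \textit{A predictive value can therefore be matched much more accurately than it can be measured.}

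Earlier guarantees for accuracy at the top of a ranked list use empirical optimization over the class \cite{cv07,knj15}. Relative deviation inequalities \cite{lls01} can make such guarantees sensitive to $\alpha$, but Proposition 1 below shows that no selection rule attains our rate. Cl\'emen\c{c}on and Vayatis \cite{cv10} combine classifiers to approximate the optimal ROC curve, under assumptions on the level sets of the regression function. Closest to our goal is omniprediction \cite{gkrsw22}, in which one predictor competes with a class under many losses. The bounds of \cite{okk25,gt25,bhhlz25} are $\widetilde O(\sqrt{d/n})$, whatever the confusion matrix. Competitors with no false positives, a boundary case of our setting, appear in reliable agnostic learning \cite{kkm12}.

For classification error, the work in \cite{hlz24,ahv25} recently culminated in the excess risk bound $O(\sqrt{\tau d/n}+d/n)$ of Mathiasen, Qian and Zhivotovskiy \cite{mqz26}. Here $\tau$ is the competitor's error rate, the sum of its false positive and false negative masses. That bound is optimal as a function of $\tau$. \textit{We show that the sum can be replaced by the smaller summand, at a logarithmic cost that we determine up to constants.}

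Our learner uses defensive forecasting \cite{vts05}, with tests similar to the calibration conditions in \cite{okk25,bhhlz25}. There are two new steps. One is an exchange argument between classifiers of equal positive rate, which produces the smallest entry. The other is a chaining scheme with one-sided approximations, which produces the correct logarithm. It draws on the ideas of conditioning on the errors of a preliminary classifier \cite{s15,h16} and of building covers from the outputs of a learner \cite{hklm22}.

\paragraph{Organization} Section 2 defines the regret and the rate. Section 3 proves the upper bounds and Section 4 gives the lower bounds. Section 5 lists the remaining questions. Longer proofs are in the appendices.

\section{Setup}

Let $(x,y)\sim\P$ on $\X\times\{0,1\}$, with $\eta(x)=\P\{y=1\mid x\}$ and $\pi=\P\{y=1\}$. We make the usual measurability assumptions. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

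A \textit{classifier} is a map $a:\X\to[0,1]$ giving the probability of predicting $1$. Its confusion matrix consists of the masses of true positives, false positives, false negatives and true negatives:
\[
t=\E[ya],\qquad u=\E[(1-y)a],\qquad v=\E[y(1-a)],\qquad w=\E[(1-y)(1-a)]\;.
\]
We write $\err(a)=u+v$ and $\err_\theta(a)=\theta u+(1-\theta)v$. For a $\{0,1\}$-valued classifier $h$, the error set is $\cE(h)=\{(x,y):h(x)\ne y\}$.

For $f:\X\to\mathbb R$ and $\alpha\in(0,1)$, choose $q\in\mathbb R$ and $s\in[0,1]$ so that
\[
a_{f,\alpha}=(1-s)\one{f>q}+s\one{f\ge q}
\]
has mean $\alpha$. In other words, ties are broken at random. Its matrix defines $\ppv(f,\alpha)=t/\alpha$ and $\npv(f,\alpha)=w/(1-\alpha)$. A \textit{randomized} scoring function draws a fresh random seed for each instance. The same definitions apply after averaging over the seed.

Once $\alpha$ and $\pi$ are fixed, a confusion matrix has one degree of freedom. One number therefore measures the shortfall of $\hat f$ against $f$ in both criteria:
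\[
\Reg(\hat f,f,\alpha)=\alpha\big[\ppv(f,\alpha)-\ppv(\hat f,\alpha)\big]=(1-\alpha)\big[\npv(f,\alpha)-\npv(\hat f,\alpha)\big]\;.
\]

Let $\cH$ consist of the two constant classifiers and all $\one{f>q}$ and $\one{f\ge q}$ with $f\in\F$, $q\in\mathbb R$. We say that $\F$ has \textit{dimension at most $d$}, where $d\ge1$, if $\cH$ has VC dimension at most $d$. For a vector space one may take $d=\dim(\F)+1$. On samples without ties, the order coefficient of \cite{vs20} counts the traces of $\cH$ of a given size.

The rate depends on a confusion matrix through
\[
m=\min\{t,u,v,w\},\qquad M=\min\{u+v,\;t+v,\;u+w\}\;.
\]
The three sums are the error rate, $\pi$ and $1-\pi$. For $0\le m\le M$ and $\ell>0$, set $\Delta(m,M,\ell)=\Delta_1+\Delta_2$, where
\[
\Delta_1=\sqrt{\frac{m\,\big(d\log(eM/m)+\ell\big)}{n}}\;,\qquad
\Delta_2=\frac{d\log(e+nM/d)+\ell}{n}\;,
\]
and $\Delta_1=0$ if $m=0$. Since $\log(eM/m)\le\log(e+nM/d)+d/(nm)$,
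\begin{equation}\label{eq:D12}
\Delta_1^2\le m\Delta_2+\Delta_2^2\;.
\end{equation}

\paragraph{Example} The table shows the leading term $\Delta_1/\alpha$ of the ppv regret when $\ell=O(d)$. Entries that are not mentioned have constant order.
\begin{center}
\begin{tabular}{llll}
\toprule
Competitor & $m$ & $M$ & ppv regret\\
\midrule
Balanced & $1$ & $1$ & $\sqrt{d/n}$\\
Short list: $t,u\asymp\alpha$ & $\alpha$ & $1$ & $\sqrt{d\log(1/\alpha)/(\alpha n)}$\\
Rare label: $t,u,v\asymp\alpha$ & $\alpha$ & $\alpha$ & $\sqrt{d/(\alpha n)}$\\
Rule-out test: $1-\npv=\nu$ & $\nu$ & $1$ & $\sqrt{\nu d\log(1/\nu)/n}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Regret bound}

In the three lemmas below, $\ell\ge1$ is a confidence parameter, $L=d+\ell$, and all examples are i.i.d.

An ordinary cover of $\cH$ at scale $r$ can have log-size $d\log(1/r)$, even among classifiers with error at most $\tau$. We need $d\log(\tau/r)$. This becomes possible if an approximation is charged only for the errors that it adds.

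\textbf{Lemma 1} : \textit{Let $\tau\ge L/n$, $r_j=2^{-j}\tau$ and $L_j=d(j+1)+\ell$, and let $J$ be the largest integer with $nr_J\ge L_J$. From $4n$ examples of any distribution $Q$, one can construct sets $\cC_0,\dots,\cC_J$ of $\{0,1\}$-valued classifiers, with $|\cC_j|\le e^{Cd(j+1)}$, such that the following holds with probability at least $1-Ce^{-\ell}$. For every $h\in\cH$ with $Q(\cE(h))\le\tau$ there are $h_j\in\cC_j$ satisfying}
\[
Q\big(\cE(h_j)\setminus\cE(h)\big)\le Cr_j\quad(j\le J),\qquad
Q\big(\cE(h_j)\setminus\cE(h_{j+1})\big)\le Cr_j\quad(j<J)\;.
\]

\textit{Proof. } See Appendix B. \qed

Consecutive approximations may still disagree on a set much larger than $r_j$. We can chain them because the next lemma needs only one of the two parts $G^+=\max\{G,0\}$ and $G^-=\max\{-G,0\}$ of a test to be small.

A \textit{forecaster} is a list of functions $p_1,\dots,p_n:\X\to[0,1]$. Its forecast is $p=p_I(x)$, with $I$ uniform on $\{1,\dots,n\}$. Expectations involving $p$ are over $I$ and a fresh example.

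\textbf{Lemma 2} : \textit{Fix finitely many tests $G_k=(y-p)\phi_k(x,p)$, where $|\phi_k|\le1$ and $\phi_k$ is continuous in $p$. Give them step sizes $\lambda_k\in(0,1/4]$ and positive weights $\beta_k$ with $\sum_k\beta_k\le1$. From $n$ examples one can construct a forecaster such that, with probability at least $1-e^{-\ell}$, for all $k$,}
\[
\E G_k\le8\lambda_k\min\{\E G_k^+,\E G_k^-\}+\frac{4\log(1/\beta_k)+2\ell}{\lambda_kn}\;.
\]

\textit{Proof. } We define $p_i$ from the first $i-1$ examples. Let $G_{k,i}$ be the value of $G_k$ at $(x_i,y_i,p_i(x_i))$, and put
\[
K_{k,i}=\prod_{i'\le i}(1+\lambda_kG_{k,i'}),\qquad F_i(x,p)=\sum_k\beta_kK_{k,i-1}\lambda_k\phi_k(x,p)\;.
\]
Let $p_i(x)$ be the smallest zero of $F_i(x,\cdot)$ in $[0,1]$. If there is none, take $1$ when this function is positive and $0$ when it is negative. Then $(y-p_i(x))F_i(x,p_i(x))\le0$ for both labels. Hence $\sum_k\beta_kK_{k,i}$ never increases, and $K_{k,n}\le1/\beta_k$.

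Let $\E_i$ denote expectation given the first $i-1$ examples. Since $(1+z)^{-1}\le1-z+2z^2$ for $z\ge-1/2$, the variable
\[
K_{k,n}^{-1}\exp\Big(\sum_i\big(\lambda_k\E_iG_{k,i}-2\lambda_k^2\E_iG_{k,i}^2\big)\Big)
\]
has mean at most $1$. By Markov's inequality and a union bound, with probability at least $1-e^{-\ell}$ it is at most $e^\ell/\beta_k$ for all $k$. On that event,
\[
\E G_k\le2\lambda_k\E G_k^2+\frac{2\log(1/\beta_k)+\ell}{\lambda_kn}\;.
\]
We may assume $\E G_k\ge0$, so that $\E G_k^-\le\E G_k^+$. Substitute $\E G_k^2\le\E|G_k|=\E G_k+2\E G_k^-$ and rearrange. \qed

To compare a competitor $a$ with a learned classifier $b$, we look at the part of each entry of $a$'s matrix on which $b$ makes the opposite prediction:
\begin{align*}
t'&=\E[ya(1-b)], & u'&=\E[(1-y)a(1-b)],\\
v'&=\E[y(1-a)b], & w'&=\E[(1-y)(1-a)b]\;.
\end{align*}
A \textit{setting} is a tuple $(\theta,\omega,\lambda,\tau)$ with $\theta\in[0,1]$, $\lambda\in(0,1/4]$ and $\tau\ge L/n$. Here $\omega:[0,1]\to[0,1]$ is continuous, equals $0$ for $p\le\theta-1/n$, and equals $1$ for $p\ge\theta+1/n$. Define
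\[
\epsilon(\lambda,\tau)=\frac{d\log(e+\lambda^2n\tau/d)+\ell}{\lambda n}\;.
\]
The next lemma says that, under the loss $\err_\theta$, the thresholded forecast gains little from a union or an intersection with a competitor.

\textbf{Lemma 3} : \textit{Fix $K\le e^\ell$ settings. From $5n$ examples one can construct a forecaster with the following property, with probability at least $1-CKe^{-\ell}$. For each setting, the classifier $b(x)=\frac1n\sum_i\omega(p_i(x))$ and every $a\in\cH$ with $\err_\theta(a)\le\tau$ satisfy}
\begin{align}
(1-\theta)t'&\le(1+8\lambda)\,\theta u'+C\epsilon(\lambda,\tau)\;,\label{eq:add}\\
\theta w'&\le(1+8\lambda)(1-\theta)v'+C\epsilon(\lambda,\tau)\;.\label{eq:remove}
\end{align}

\textit{Proof. } See Appendix C. \qed

We record two properties of $\epsilon$. First, it is increasing and concave in $\tau\ge0$, and for each constant $A\ge1$,
\begin{equation}\label{eq:slack}
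\epsilon\big(\lambda,A(\tau+L/n)\big)\le(2+\log A)\,\epsilon(\lambda,\tau)\;.
\end{equation}
Second, for $0\le m\le M\le1$ there is a power of two $\lambda\in[1/(64\sqrt n),1/32]$ with
\begin{equation}\label{eq:tune}
\lambda m+\epsilon(\lambda,M)\le C\Delta(m,M,\ell)\;.
\end{equation}
To see this, let $D_0=d\log(eM/m)+\ell$. If $m=0$ or $nm\le D_0$, take $\lambda=1/32$. Then $m\le\Delta_1$ and $\epsilon\le32\Delta_2$. Otherwise, round $\frac1{32}\sqrt{D_0/(nm)}$ down to a power of two. Then $\lambda^2nM/d\le(M/m)(D_0/d)$, so the numerator of $\epsilon$ is at most $CD_0$, and both terms are at most $C\Delta_1$.

We can now prove the main theorem. Its learner needs no information about $\alpha$, $m$ or $M$.

\textbf{Theorem 1} : \textit{Let $\F$ have dimension at most $d$, and let $0<\delta\le1/2$. There is a learner that maps $n$ examples to a randomized scoring function $\hat f$ with the following guarantee for every $\P$. With probability at least $1-\delta$, for all $f\in\F$ and all $\alpha\in(0,1)$,}
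\begin{align*}
\ppv(\hat f,\alpha)&\ge\ppv(f,\alpha)-\frac{C}{\alpha}\,\Delta\big(m,M,\log(n/\delta)\big)\;,\\
\npv(\hat f,\alpha)&\ge\npv(f,\alpha)-\frac{C}{1-\alpha}\,\Delta\big(m,M,\log(n/\delta)\big)\;,
\end{align*}
\textit{where $m$ and $M$ are computed from the confusion matrix of $a_{f,\alpha}$.}

\textit{Proof. } The claim is trivial for bounded $n$, and replacing $n$ by $\lfloor n/5\rfloor$ affects only constants. So suppose that we have $5n$ examples.

\textit{The learner.} Let $\omega_i(p)$ be $np-i+1$ clipped to $[0,1]$. Apply Lemma 3 to all settings in which
\begin{itemize}
\item $\theta=i/n$ and $\omega\in\{\omega_i,\omega_{i+1}\}$, for some $0\le i\le n$;
\item $\lambda$ is a power of two in $[1/(64\sqrt n),1/32]$;
\item $\tau=2^kL/n$, for some $0\le k\le\lceil\log_2n\rceil$.
\end{itemize}
There are $K\le Cn^2$ settings, so we can take $\ell=\log(CK/\delta)\le C\log(n/\delta)$. Output
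\[
\hat f(x)=\lfloor np_I(x)+U\rfloor,\qquad U\text{ uniform on }[0,1)\;.
\]
Given the forecast $p$, the event $\hat f\ge i$ has probability $\omega_i(p)$.

Work on the event of Lemma 3, and fix $f$ and $\alpha$. Put $a=a_{f,\alpha}$ and $b=a_{\hat f,\alpha}$. For some $i$, the classifier $b$ is a mixture of those given by $\omega_i$ and $\omega_{i+1}$. Set $\theta=i/n$.

For a member $h$ of $\cH$, use the smallest grid value $\tau\ge\err_\theta(h)$. By \eqref{eq:slack}, the remainder in Lemma 3 is then at most $C\epsilon(\lambda,\err_\theta(h))$. The numbers $t',u',v',w'$ are affine in each classifier, and $\epsilon$ is concave in $\tau$. Therefore \eqref{eq:add} and \eqref{eq:remove} hold for $b$ and any mixture of members of $\cH$. In particular they hold for $a$, with remainder $C\epsilon(\lambda,\err_\theta(a))$.

\textit{Bounding the remainder.} Apply \eqref{eq:remove} to the constant competitor $0$, with $\lambda=1/32$. This gives $\theta\,\E[(1-y)b]\le C(\pi+L/n)$. Since $\E[yb]\le\pi$, we obtain
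\[
\err_\theta(a)\le\theta\alpha+\pi\le C(\pi+L/n)\;.
\]
In the same way, \eqref{eq:add} with the constant competitor $1$ gives
\[
\err_\theta(a)\le(1-\pi)+(1-\theta)(1-\alpha)\le C(1-\pi+L/n)\;.
\]
Also $\err_\theta(a)\le\err(a)$. Hence $\err_\theta(a)\le C(M+L/n)$, and by \eqref{eq:slack} the remainder for $a$ is at most $C\epsilon(\lambda,M)$.

\textit{The exchange argument.} Because $a$ and $b$ have the same positive rate, $t'+u'=v'+w'$. Call this number $\rho$, and define
\[
X=(1-\theta)t'-\theta u'=t'-\theta\rho,\qquad Y=\theta w'-(1-\theta)v'=\theta\rho-v'\;.
\]
The regret equals $t'-v'=X+Y$. Suppose that it is positive. Then $Z=\max\{X,Y\}$ satisfies $|X|,|Y|\le Z$. With $\sigma=\theta(1-\theta)\rho$, we have
\begin{align*}
(1-\theta)t'&=\sigma+(1-\theta)X, & \theta u'&=\sigma-\theta X,\\
(1-\theta)v'&=\sigma-(1-\theta)Y, & \theta w'&=\sigma+\theta Y\;.
\end{align*}
These four numbers lie within $2Z$ of each other. They are bounded by $t,u,v,w$ respectively, so one of them is at most $m$. Thus all four are at most $m+2Z$, and \eqref{eq:add} and \eqref{eq:remove} give
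\[
Z\le8\lambda(m+2Z)+C\epsilon(\lambda,M)\;.
\]
As $\lambda\le1/32$, the regret is at most $2Z\le C(\lambda m+\epsilon(\lambda,M))$. This holds for every $\lambda$ in the grid, so \eqref{eq:tune} finishes the proof. \qed

At the price of a cruder logarithm, the bound can be read directly from the predictive values.

\textbf{Corollary 1} : \textit{Let $D=d\log(e+n/d)+\log(n/\delta)$. On the event of Theorem 1, writing $\ppv$ and $\npv$ for the values at $(f,\alpha)$,}
\[
\Reg(\hat f,f,\alpha)\le C\sqrt{\frac Dn\min\big\{\alpha\,\ppv\,(1-\ppv),\;(1-\alpha)\,\npv\,(1-\npv)\big\}}+\frac{CD}{n}\;.
\]

\textit{Proof. } The minimum is at least $m/2$, and $\Delta_2\le D/n$. Apply \eqref{eq:D12}. \qed

The two terms in the minimum are the binomial variances that limit the estimation of $\alpha\,\ppv$ and $(1-\alpha)\,\npv$. A confidence interval for either quantity must reflect its own variance. The regret in both reflects only the smaller one.

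For classification error, the two classifiers need not have the same positive rate. A slight tilt of the threshold replaces that constraint, provided that the learner is told which kind of error is rare.

\textbf{Theorem 2} : \textit{Let $\cH$ be any binary class of VC dimension at most $d$. Given $0\le m\le M\le1$ and $0<\delta\le1/2$, there is a learner that maps $n$ examples to a $\{0,1\}$-valued classifier $\hat h$ such that, for every $\P$, with probability at least $1-\delta$,}
\[
\err(\hat h)\le\err(h)+C\Delta\big(m,M,\log(1/\delta)\big)
\]
\textit{for all $h\in\cH$ with error at most $M$ and false positive mass at most $m$. The same statement holds with false negatives in place of false positives.}

\textit{Proof. } See Appendix D. \qed

At $m=M$ this is the rate of \cite{mqz26}, since $\log(e+z)\le1+\sqrt z$. Their learner has the advantage of requiring neither $M$ nor $\delta$. For fixed $\delta$, our rate is smaller by an unbounded factor as $M/m$ and $nM/d$ grow.

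\section{Lower bound}

We now fix the competitor's confusion matrix exactly and reveal it to the learner. A constant score has regret $t-\alpha\pi=tw-uv$, so any lower bound must be capped at this level.

\textbf{Theorem 3} : \textit{Let $d\ge2$, $n\ge1$ and $0<\delta\le1/16$. Let $(t,u,v,w)$ be any confusion matrix with $tw>0$ and $tw\ge4uv$, and put $\alpha=t+u$. There is a class $\F$ of dimension at most $d$ with the following property. For every learner that outputs a possibly randomized score $\hat f$, there are $\P$ and $f\in\F$ such that $a_{f,\alpha}$ has this matrix and, with probability at least $\delta$,}
\[
\Reg(\hat f,f,\alpha)\ge c\min\big\{tw,\;\Delta\big(m,M,\log(1/\delta)\big)\big\}\;.
\]
\textit{If also $t\ge2u$ and $w\ge2v$, the same lower bound holds for the excess error $\err(\hat h)-\err(a_{f,\alpha})$ of any learned classifier $\hat h$, and $a_{f,\alpha}\in\cH$.}

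\textit{Proof. } See Appendix E. \qed

Theorems 1 and 3 determine the minimax regret for each of these matrices, up to universal constants, whenever $\delta\le1/n$ or $d\ge\log n$. In the remaining cases the only gap is $\log(n/\delta)$ in place of $\log(1/\delta)$. Theorem 2 has no such gap. For $m\le M/2$ and $M\le1/6$, take $u=m$, $v=M-m$ and $t=w$ to see that it is sharp at every $\delta\le1/16$.

The next result shows that the learner must leave the class to obtain these rates. It applies in particular to any rule that selects a function by its confidence band.

\textbf{Proposition 1} : \textit{Let $d\ge2$, $0\le u\le v$ and $d/n\le v\le1/8$. There are a class $\F$ of dimension at most $d$ and a rate $\alpha$ with the following property. For every learner with output $\hat f\in\F$, there are $\P$ and $f\in\F$ with $m=u$ and $M=u+v$ such that $\Reg(\hat f,f,\alpha)\ge c\sqrt{Md/n}$ with probability at least $1/16$.}

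\textit{Proof. } See Appendix E.1. \qed

\section{Conclusion}

One learned score can compete with a whole class along both predictive value curves. Its regret at each point is set by the smallest entry of the competitor's confusion matrix, and is minimax optimal in the sense described in Section 4. Three questions remain. Our construction enumerates exponentially large covers, and we have not addressed computation. The score in Theorem 1 is randomized, and we do not know whether random tie-breaking alone suffices. Finally, we have not determined how much of the $\log n$ in its confidence term is necessary.

\section*{A. Useful inequalities}

Here $\cH$ has VC dimension at most $d$, $\ell\ge1$, and $Q_n$ is the empirical measure of $n$ draws from $Q$.

\textbf{Fact 1 (Base learner; Theorem 1.4 in \cite{ahv25})} : \textit{There is a learner whose $\{0,1\}$-valued output $g$ satisfies, for every $Q$, with probability at least $1-e^{-\ell}$,}
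\[
Q(\cE(g))\le C\Big(\inf_{h\in\cH}Q(\cE(h))+\frac{d+\ell}{n}\Big)\;.
\]

We also use weighted errors. Given a known weight $\psi(x,y)\in[0,1]$, keep each example with probability $\psi(x,y)$. Otherwise replace it by a dummy example on which all classifiers are declared correct. This \textit{thinning} preserves the sample size and the VC dimension, and gives a set $S$ of genuine examples the probability $\int_S\psi\,dQ$.

\textbf{Fact 2 (Packing; \cite{h95})} : \textit{Under a measure of total mass at most $\sigma$, a subset of $\cH$ whose members pairwise disagree on mass greater than $r$ has log-size at most $Cd\log(e+\sigma/r)$.}

\textbf{Fact 3 (Deviations on a small set)} : \textit{Fix a set $S$ with $Q(S)\le\sigma$. With probability at least $1-Ce^{-\ell}$, we have $Q_n(S)\le C(\sigma+\ell/n)$ and, for all $h,h'\in\cH$,}
\[
Q(S\cap\{h\ne h'\})\le4\,Q_n(S\cap\{h\ne h'\})+C\,\frac{d\log(e+n\sigma/d)+\ell}{n}\;.
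\]

\textit{Proof. } The first claim is a Chernoff bound. The second is trivial if $nQ(S)\le8\ell$. Otherwise the count $k=nQ_n(S)$ is within a factor $2$ of $nQ(S)$, except with probability $2e^{-\ell}$. Given $k$, the relative VC inequality \cite[Theorem 5.1]{bbl05} under $Q(\cdot\mid S)$ bounds each disagreement probability by twice its empirical frequency plus $C(d\log(e+k/d)+\ell)/k$. Multiply by $Q(S)\le2k/n$. \qed

\textbf{Fact 4 (Nested sets)} : \textit{Fix a family of sets totally ordered by inclusion, and $\lambda\in(0,1]$. With probability at least $1-Ce^{-\ell}$, all its members satisfy $|Q_n(S)-Q(S)|\le\lambda Q(S)/4+C\ell/(\lambda n)$.}

\textit{Proof. } By the quantile transform it suffices to treat intervals $[0,s]$ under the uniform law. Apply Bernstein's inequality to the count in $[0,\sigma]$, and the Dvoretzky--Kiefer--Wolfowitz inequality conditionally on that count. Except with probability $4e^{-\ell'}$, all deviations with $s\le\sigma$ are at most $C(\sqrt{\sigma\ell'/n}+\ell'/n)$. Put $s_0=\ell/(\lambda^2n)$, and use $\sigma=\min\{1,2^ks_0\}$ and $\ell'=(k+1)\ell$ for each $k\ge0$. The bound is at most $C\lambda s_02^{k/2}(k+1)\le\lambda2^ks_0/8+C\lambda s_0$. For each $s$, take the least $k$ with $s\le2^ks_0$. \qed

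\textbf{Fact 5 (Testing; Chapter 2 of \cite{t09})} : \textit{Suppose that $n$ examples come from one of $P_1,\dots,P_N$, chosen uniformly. If $N\ge4$ and $n\,\mathrm{KL}(P_i\|P_0)\le\frac14\log N$ for all $i$ and some $P_0$, every guess of the index is wrong with probability at least $1/4$. If $N=2$ and $H^2=\frac12\int(\sqrt{dP_1}-\sqrt{dP_2})^2\le1/2$, every guess is wrong with probability at least $\frac14(1-H^2)^{2n}\ge\frac14e^{-4nH^2}$.}

\section*{B. Proof of Lemma 1}

Call $h\in\cH$ \textit{good} if $Q(\cE(h))\le\tau$. Any $\cC_j$ that exceeds the stated size is replaced by the empty set, so we may assume that a good $h$ exists. Maximality of $J$ gives $n\tau<2^{J+1}L_{J+1}$. Hence, for $j\le J$,
\begin{equation}\label{eq:floor}
d\log\big(e+C(j+1)n\tau/d\big)+L_j\le CL_J\le Cnr_j\;.
\end{equation}
Each step below uses $n$ new examples and is analyzed conditionally on the earlier steps. The failure probabilities sum to $Ce^{-\ell}$, and the failure events do not depend on $h$.

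\textit{Step 1: a reference classifier.} Fact 1 gives $g$ with $Q(\cE(g))\le C\tau$.

\textit{Step 2: a tree on the errors of $g$.} Let $N_j$ be a maximal $r_j$-separated subset of $\cH$ for the distance $Q_n(\cE(g)\cap\{h\ne h'\})$. By Facts 2 and 3, $\log|N_j|\le Cd(j+1)$. Regard the levels $N_0,\dots,N_J$ as disjoint, and give each node of $N_{j+1}$ a parent in $N_j$ within distance $r_j$.

For a good $h$, choose $\xi_J\in N_J$ within distance $r_J$, and let $\xi_j\in N_j$ be its ancestors. The distance from $h$ to $\xi_j$ is at most $2r_j$. By Fact 3 and \eqref{eq:floor},
\begin{equation}\label{eq:near}
Q\big(\cE(g)\cap\{h\ne\xi_j\}\big)\le Cr_j\;.
\end{equation}

\textit{Step 3: small regions containing the improvements over $g$.} For each $\xi\in N_j$, put weight $1$ on $\cE(g)\setminus\cE(\xi)$ and weight $2^{-j}$ elsewhere. Run the base learner on the thinned sample, with failure probability $2^{-j}e^{-\ell}/|N_j|$. Call its output $g_\xi$.

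For the weight attached to $\xi_j$, the weighted error of $h$ is at most $Cr_j+2^{-j}\tau$, by \eqref{eq:near}. The weighted error of $g_{\xi_j}$ is therefore at most $C(r_j+L_j/n)\le Cr_j$. All weights are at least $2^{-j}$, which gives the first inequality below. The region of weight $1$, together with \eqref{eq:near}, gives the second:
\[
Q(\cE(g_{\xi_j}))\le C\tau,\qquad Q\big((\cE(g_{\xi_j})\cap\cE(g))\setminus\cE(h)\big)\le Cr_j\;.
\]
Let $R_\xi$ be the union of the sets $\{g_{\xi'}\ne g\}$, where $\xi'$ ranges over $\xi$ and its ancestors. The sets $R_j=R_{\xi_j}$ increase with $j$. Two classifiers can disagree only where one of them errs, and $g_{\xi_j}=g$ outside $R_j$. It follows that
\begin{equation}\label{eq:region}
Q(R_j)\le C(j+1)\tau,\qquad Q\big((\cE(g)\setminus\cE(h))\setminus R_j\big)\le Cr_j\;.
\end{equation}

\textit{Step 4: covers inside the regions.} For each $\xi\in N_j$, take a maximal $r_j$-separated subset of $\cH$ for the distance $Q_n(R_\xi\cap\{h\ne h'\})$. Discard it if its log-size exceeds $C'd(j+1)$, where $C'$ is a large universal constant. For each retained $h'$, put in $\cC_j$ the classifier that equals $h'$ on $R_\xi$ and $g$ elsewhere. This gives the stated bound on $|\cC_j|$.

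Apply Fact 3 to every $R_\xi$ that obeys the mass bound in \eqref{eq:region}, with confidence parameter $\ell+j+\log|N_j|\le CL_j$. Each such region has empirical mass at most $C(j+1)\tau$. By Fact 2, its separated set has log-size at most $Cd\log(e+C(j+1)2^j)$, so it is retained. By Fact 3 and \eqref{eq:floor}, each good $h$ now has $h_j\in\cC_j$ with
\begin{equation}\label{eq:inside}
h_j=g\text{ outside }R_j,\qquad Q(R_j\cap\{h_j\ne h\})\le Cr_j\;.
\end{equation}

The first claim of the lemma follows from \eqref{eq:inside} inside $R_j$ and from \eqref{eq:region} outside it. For the second, note that $h_j=h_{j+1}=g$ outside $R_{j+1}$. Hence
\[
\cE(h_j)\setminus\cE(h_{j+1})\subseteq\big(\cE(h_j)\setminus\cE(h)\big)\cup\big(R_{j+1}\cap\{h_{j+1}\ne h\}\big)\;,
\]
and both sets on the right have mass at most $Cr_j$. \qed

\section*{C. Proof of Lemma 3}

We describe the tests for one setting, and then run Lemma 2 once on the tests of all settings. Let $Q$ be $\P$ thinned with weight $|y-\theta|$, so that $Q(\cE(h))=\err_\theta(h)$. Apply Lemma 1 to $Q$, using the first $4n$ examples. Different settings share these examples, and we take a union bound.

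Write $\epsilon=\epsilon(\lambda,\tau)$ and $D=\lambda n\epsilon$. Let $j_0$ be the least $j\in\{0,\dots,J\}$ with $r_j\le D/(\lambda^2n)$, or $J$ if there is none. If $j_0\ge1$, then $2^{j_0-1}<\lambda^2n\tau/d$. Also $r_J<2L_{J+1}/n\le4L_J/n$. In all cases, therefore,
\begin{equation}\label{eq:start}
L_{j_0}\le CD,\qquad r_{j_0}\le\frac{CD}{\lambda^2n},\qquad
r_J+\sum_{j=j_0}^{J}\sqrt{\frac{r_jL_j}{n}}\le C\sqrt{\frac{r_{j_0}L_{j_0}}{n}}\le C\epsilon\;.
\end{equation}
The sum is bounded using $r_{j_0+i}L_{j_0+i}\le2^{-i}(i+1)r_{j_0}L_{j_0}$.

Define a truncated residual $z=(y-p)W(p)$, where
\[
W(p)=\min\Big\{1,\;\frac{\theta+1/n}{p},\;\frac{1-\theta+1/n}{1-p}\Big\}
\]
and division by zero gives $+\infty$. The function $W$ is continuous. Checking the two labels shows that $(2y-1)z\ge0$, that $|z|\le|y-\theta|+1/n$, and that
\begin{equation}\label{eq:residual}
z\ge y-\theta-\tfrac1n\ \text{ if }p\le\theta+\tfrac1n,\qquad
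z\le y-\theta+\tfrac1n\ \text{ if }p\ge\theta-\tfrac1n\;.
\end{equation}

To prove \eqref{eq:add}, put $G(h)=z(1-\omega(p))h(x)$ and use the following tests.
\begin{itemize}
\item For $h\in\cC_{j_0}$, the test $G(h)$, with step size $\lambda$ and weight $1/(4K|\cC_{j_0}|)$.
\item For $j_0\le j<J$, $h\in\cC_j$ and $h'\in\cC_{j+1}$, the test $G(h')-G(h)$, with step size $\frac14\sqrt{L_j/(nr_j)}\le\frac14$ and weight $2^{-j-1}/(4K|\cC_j||\cC_{j+1}|)$.
\end{itemize}
These weights sum to at most $1/(2K)$. A weight $\beta$ at level $j$ has $\log(1/\beta)\le CL_j$.

For any two $\{0,1\}$-valued classifiers, $G(h')-G(h)$ can be positive only where $h$ errs and $h'$ does not. Thus
\begin{equation}\label{eq:positive}
\E\big(G(h')-G(h)\big)^+\le Q\big(\cE(h)\setminus\cE(h')\big)+1/n\;.
\end{equation}
Fix $a\in\cH$ with $\err_\theta(a)\le\tau$, and let $h_j$ be its approximations from Lemma 1. Since $r_j\ge1/n$, inequality \eqref{eq:positive} gives $\E[G(a)-G(h_J)]\le Cr_J$. Together with Lemma 2 it also gives
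\[
\E[G(h_{j+1})-G(h_j)]\le C\sqrt{r_jL_j/n}\;.
\]
For the first term of the chain we use the negative part. It is supported on the false positives of $h_{j_0}$, so
\[
\E\,G(h_{j_0})^-\le\theta u'+Q\big(\cE(h_{j_0})\setminus\cE(a)\big)+1/n\le\theta u'+Cr_{j_0}\;.
\]
Lemma 2 and \eqref{eq:start} give $\E G(h_{j_0})\le8\lambda\theta u'+C\epsilon$. Summing along the chain, $\E G(a)\le8\lambda\theta u'+C\epsilon$.

Finally, $1-\omega(p)$ vanishes for $p\ge\theta+1/n$. So \eqref{eq:residual} gives $\E G(a)\ge(1-\theta)t'-\theta u'-1/n$, and \eqref{eq:add} follows.

For \eqref{eq:remove}, add the same tests with $\widetilde G(h)=z\,\omega(p)(h(x)-1)$ in place of $G(h)$. The total weight over all settings is still at most $1$. Inequality \eqref{eq:positive} is unchanged. The negative part of $\widetilde G(h_{j_0})$ is supported on the false negatives of $h_{j_0}$, and has mean at most $(1-\theta)v'+Cr_{j_0}$. The same summation and the second half of \eqref{eq:residual} give
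\[
\theta w'-(1-\theta)v'-1/n\le\E\widetilde G(a)\le8\lambda(1-\theta)v'+C\epsilon\;.
\]
This is \eqref{eq:remove}. \qed

\section*{D. Proof of Theorem 2}

The statement for false negatives follows by flipping labels and predictions. As before, we may assume that $6n$ examples are available. The proofs of the lemmas used no property of $\cH$ other than its VC dimension.

Take $\ell=\log(C/\delta)$, $\tau=M+L/n$, and $\lambda\le1/32$ from \eqref{eq:tune}. Define $\theta$ by $\theta/(1-\theta)=(1+8\lambda)^2$, and choose any admissible $\omega$. Apply Lemma 3 to this one setting, and write $\epsilon=\epsilon(\lambda,M)$. Since $1/2\le\theta\le2/3$, every competitor $h$ in the theorem satisfies
\[
t'\le(1+8\lambda)^3u'+C\epsilon,\qquad(1+8\lambda)w'\le v'+C\epsilon\;.
\]
We have $u'\le m$ and $1+2\lambda\le(1-2\lambda)(1+8\lambda)$. Therefore
\begin{align}
\err(b)-\err(h)+2\lambda\E|b-h|&=(1+2\lambda)(t'+w')-(1-2\lambda)(u'+v')\notag\\
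&\le C(\lambda m+\epsilon)\;.\label{eq:offset}
\end{align}

As in \cite{mqz26}, we remove the randomization by choosing a threshold. The extra term on the left of \eqref{eq:offset} pays for this choice. For $s\in[0,1)$, put
\[
b_s=\one{b>s},\qquad S_s^+=\cE(b_s)\setminus\cE(b_{1/2}),\qquad S_s^-=\cE(b_{1/2})\setminus\cE(b_s)\;.
\]
Using the last $n$ examples, let $\hat s$ minimize $(1+\lambda)\P_n(S_s^+)-(1-\lambda)\P_n(S_s^-)$, and output $\hat h=b_{\hat s}$.

The sets $S_s^\pm$ form four nested families, according to the sign and the side of $1/2$. By Fact 4, up to an additive $C\epsilon$, the objective lies between $\P(S_s^+)-\P(S_s^-)$ and $(1+2\lambda)\P(S_s^+)-(1-2\lambda)\P(S_s^-)$. Hence, for all $s$,
\[
\err(\hat h)\le\err(b_s)+2\lambda\,\P\{b_s\ne b_{1/2}\}+C\epsilon\;.
\]
Integrate over $s$. The first term becomes $\err(b)$, and the probability becomes $\E\min\{b,1-b\}\le\E|b-h|$. Now apply \eqref{eq:offset} and \eqref{eq:tune}. \qed

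\section*{E. Proof of Theorem 3}

Put $\ell=\log(1/\delta)$ and $L=d+\ell$. Flipping labels and negating scores exchanges $(t,u)$ with $(w,v)$ and preserves regret. So assume $\min\{t,u\}\le\min\{v,w\}$. Since $tw>uv$, we cannot have both $t<u$ and $w<v$. It follows that
\[
m=\min\{t,u\},\qquad M=m+\min\{v,w\},\qquad\min\{v,w\}\ge M/2\;.
\]

The domain consists of two points $x_+,x_-$ and $d$ disjoint countably infinite blocks. Let $\F$ contain the indicators of the sets formed by $x_+$ and one point from each block. A shattered set with at least three points contains neither $x_+$, nor $x_-$, nor two points of one block. Hence $\F$ has dimension at most $d$.

Choose $\theta$ so that $\theta/(1-\theta)$ is the point of $[2v/w,\,t/(2u)]$ nearest to $1$. Then
\begin{align*}
S_+&:=(1-\theta)t-\theta u\ge\max\{\theta u,\;(1-\theta)t/2\}\;,\\
S_-&:=\theta w-(1-\theta)v\ge\max\{(1-\theta)v,\;\theta w/2\}\;.
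\end{align*}
If $\theta<1/2$, then $t<2u$ and $\theta u=(1-\theta)t/2\ge t/4$. If $\theta>1/2$, then $w<2v$ and $(1-\theta)v=\theta w/2\ge w/4$. In all cases, $\theta u\ge m/4$ and $(1-\theta)v\ge M/8$.

\textit{The distributions.} The parameters are $\sigma>0$, $\kappa\in(0,1]$ and an integer $N\ge2$. Set
\[
s=\min\{\theta,1-\theta\},\qquad\rho=\sigma/s,\qquad\eta_1=\theta+\kappa s,\qquad\eta_0=\theta-\kappa s/2\;.
\]
In each block, give mass $\rho/d$ to each of the first $N$ points. One of them, the \textit{hidden} point, has $\eta=\eta_1$. The others have $\eta=\eta_0$. Let $f$ indicate $x_+$ and the hidden points. Assign positive and negative mass to $x_+$ and $x_-$ so that $f$ has exactly the matrix $(t,u,v,w)$. These masses are nonnegative, with $\eta(x_+)\ge\theta\ge\eta(x_-)$, provided that
\begin{equation}\label{eq:feasible}
\begin{aligned}
\rho(1-\eta_1)&\le u, & \rho(\eta_1-\theta)&\le S_+,\\
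(N-1)\rho\,\eta_0&\le v, & \quad(N-1)\rho(\theta-\eta_0)&\le S_-\;.
\end{aligned}
\end{equation}
Since $\rho\theta(1-\theta)\le\sigma$, the second row holds if $(N-1)\sigma\le(1-\theta)v$, and so if $(N-1)\sigma\le M/8$. The first row holds if $\sigma\le\theta u$, and so if $\sigma\le m/4$.

The first row also holds if $\kappa=1$ and $\sigma\le tw/4$. For $\theta<1/2$, this is because $\theta u\ge t/4$. For $\theta\ge1/2$, we have $\eta_1=1$ and $1-\theta\ge w/2$, so $S_+\ge tw/4$.

\textit{Reduction to testing.} The marginal law of $x$ does not depend on the hidden points, so $b=a_{\hat f,\alpha}$ is determined by the learner's output. As $\E b=\E f$,
\begin{equation}\label{eq:gap}
\Reg(\hat f,f,\alpha)=\E[(\eta-\theta)(f-b)]=\E\big[|\eta-\theta|\,|f-b|\big]\;.
\end{equation}
In each block, guess that the hidden point is the one among the first $N$ with the largest value of $b$. A wrong guess forces $\sum|f-b|\ge1$ over those points, and contributes at least $\kappa\sigma/(2d)$ to \eqref{eq:gap}.

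We claim that the regret can be forced to be at least $\kappa\sigma/32$, with probability at least $\delta$, whenever the parameters are feasible and
\begin{equation}\label{eq:info}
\sigma\le1/64,\qquad n\sigma\kappa^2\le(d\log N+\ell)/300\;.
\end{equation}
Since $\eta_0(1-\eta_0)\ge s/4$, the $\chi^2$-divergence of $\mathrm{Ber}(\eta_1)$ from $\mathrm{Ber}(\eta_0)$ is at most $9\kappa^2s$. The same bound holds for KL and $H^2$.

Suppose first that $d\log N\ge\ell$. Choose the hidden points uniformly and independently, and consider one block conditionally on the others. For $N\ge4$, compare with the distribution that has $\eta_0$ throughout this block. The KL divergence is at most $9\sigma\kappa^2/d$. For $N<4$, use only two points per block, which preserves feasibility. The two alternatives then have $H^2\le18\sigma\kappa^2/d$. In either case, Fact 5 shows that each guess is wrong with probability at least $1/8$. So at least $d/16$ guesses are wrong with probability at least $1/16$, and the same holds for some fixed choice of hidden points.

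Suppose next that $d\log N<\ell$. Use just one block, with two points of mass $\rho$ each. Then $H^2\le18\sigma\kappa^2$, and the guess is wrong with probability at least $\frac14e^{-\ell/2}\ge\delta$. A wrong guess costs at least $\kappa\sigma/2$. This proves the claim.

\textit{The term $\Delta_1$.} For $m>0$, take $\sigma=m/16$ and $N=1+\lfloor2M/m\rfloor$, and let $\kappa\le1$ be as large as \eqref{eq:info} allows. The claim gives regret at least $c\min\{m,\Delta_1\}$. If $m<\Delta_1$, then \eqref{eq:D12} gives $\Delta_1\le2\Delta_2$. It therefore remains only to force regret $c\min\{tw,\Delta_2\}$.

\textit{The term $\Delta_2$.} Take $\kappa=1$ and $\sigma=c_0\min\{tw,\Delta_2\}$, for a small constant $c_0\le1/16$. Note that $\Delta_2\le M+L/n$. There are three cases.
\begin{itemize}
\item Suppose $M\ge L/n$. Then $N=1+\lfloor2M/\Delta_2\rfloor$ is at least $2$ and is feasible. Since $M\le N\Delta_2$,
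\[
n\Delta_2\le d\log N+d\log(e+n\Delta_2/d)+\ell\le d\log N+d+n\Delta_2/e+\ell\;.
\]
Thus $n\Delta_2\le C(d\log N+\ell)$, and \eqref{eq:info} holds for small $c_0$.
\item Suppose $M<L/n$ and $\theta\ne1/2$. Then $t<2u$ or $w<2v$, so $M\ge tw/2$ and $N=2$ is feasible. Condition \eqref{eq:info} follows from $\Delta_2\le2L/n$.
\item Suppose $M<L/n$ and $\theta=1/2$. Take $N=2$ and change $\eta_0$ to $0$. Then \eqref{eq:feasible} holds because $\sigma\le\min\{t,w\}/4$, and \eqref{eq:info} holds as before. For $N=2$ the claim used only the Hellinger bound, which is still valid because $1\le9\kappa^2s$.
\end{itemize}
This proves the bound on regret.

If $t\ge2u$ and $w\ge2v$, then $\theta=1/2$. For any classifier $b$, the excess error $\err(b)-\err(f)$ is then twice the last expression in \eqref{eq:gap}. The same argument proves the final assertion. \qed

\subsection*{E.1 Proof of Proposition 1}

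Use the same class, and put $\gamma=\frac12\sqrt{d/(nv)}\le\frac12$. Each block has two points with label $1$: a hidden point of mass $(1+\gamma)v/d$ and another of mass $v/d$. The point $x_+$ has mass $u$, and $x_-$ has the remaining mass, which is at least $1/2$. Both have label $0$. Let $f$ indicate $x_+$ and the hidden points, and let $\alpha=u+(1+\gamma)v$. Then $m=u$ and $M=u+v$.

Changing one hidden point gives $H^2\le v\gamma^2/(4d)=1/(16n)$. By Fact 5 and the averaging argument above, for some choice of hidden points the output $\hat f\in\F$ misses at least $d/16$ of them with probability at least $1/16$. The set $\{\hat f=1\}$ then has mass at most $\alpha-\gamma v/16$. The deficit is filled at random from $\{\hat f=0\}$, where at least half of the mass has label $0$. So the false positive mass of $a_{\hat f,\alpha}$ exceeds $u$ by at least $\gamma v/32=\sqrt{vd/n}/64$. This excess equals the regret, and $v\ge M/2$. \qed

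\end{document}
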